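# Universal approximation on a single qubit with arbitrary fixed encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A re-uploading circuit alternates trainable gates with encoding gates that carry the argument of a function. Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko showed that one qubit, with one fixed rotation per coordinate, can approximate continuous functions of $m$ variables. That result and its later refinements concern a special encoding, whose gates commute and are undone by a spin flip. Here we determine all the fixed single-qubit encodings that are universal. For arbitrary continuous gates $V_1,\dots,V_r:[0,1]^m\to SU(2)$, the circuits are universal in the supremum norm if and only if the gates, taken up to sign, distinguish the arguments. No ancillas, inverse gates or smallness assumptions are needed. On a general compact domain there is exactly one further obstruction, which is topological. As consequences, $\lceil m/3\rceil$ encoding gates are necessary and sufficient, and an unknown qubit gate can be refocused deterministically as soon as it is known to avoid some open set of rotations.

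## I. Introduction

Parameterized quantum circuits represent functions by calling argument-dependent gates many times, with trainable gates in between [2]. If the encoding gates have tunable weights, one qubit is enough for universality [3]. If they are fixed, the earlier constructions used a number of qubits growing with the number $m$ of variables [4, 5]. Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko [1] removed this trade-off, using a single qubit and one fixed $z$-rotation for each coordinate. Subsequent work reduced the depth needed to imitate tunable weights in that model [6, 7].

These single-qubit results still assume that the encoding can be chosen. When the argument enters through a physical process, a setting highlighted in [1], the gates are given. They may mix the coordinates nonlinearly, fail to commute, and be far from the identity. They also cannot be run backwards. This raises the question of which fixed encodings make one qubit universal.

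We answer this question completely. On the cube, an encoding is universal exactly when it loses no information about the argument. On other compact domains, one homotopy condition must be added. Table I compares these statements with earlier ones.

| Reference | Encoding gates | Number of gates | Domain | Condition |
|---|---|---|---|---|
| [3] | tunable $z$-rotations | unbounded | cube | sufficient |
| [1], depth improved in [6, 7] | fixed $z$-rotations | $m$ | cube | sufficient |
| Theorem 1 | fixed, any continuous | any, down to $\lceil m/3\rceil$ | cube | necessary and sufficient |
| Theorem 2 | fixed, any continuous | any | compact | necessary and sufficient |

*Table I. Universality of single-qubit circuits in the supremum norm.*

## II. Background on universality

Throughout, $X$ is a compact metric space and $\|\cdot\|$ is the operator norm.

**Definition 1 (Universality).** A set $\mathcal H$ of functions $X\to\mathbb C$ is *universal* if, for every continuous $f:X\to\mathbb C$ with $|f|\le1$ and every $\varepsilon>0$, some $h\in\mathcal H$ satisfies $\sup_X|f-h|\le\varepsilon$.

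The classical model for a criterion is the Stone–Weierstrass theorem: a unital algebra of real continuous functions is dense exactly when it separates points. That theorem relies on subtraction. The corresponding operation for circuits is inversion, and it is not available.

Topology shows that this matters. Identify $SU(2)$ with the sphere $S^3$. A map into $SU(2)$ is *null-homotopic* if it can be deformed to a constant. This holds for every map that misses a point, and for every map on a cube. A *forward word* of length $\ell\ge1$ is an expression

$$w(V)=A_\ell VA_{\ell-1}\cdots A_1VA_0,\qquad A_j\in SU(2).$$

Degrees of maps $S^3\to SU(2)$ add under pointwise products, so $w$ has degree $\ell$ and is onto [8]. Hence no forward word is close to the identity for all $V$. In particular, a gate whose values cover $SU(2)$ cannot be undone, even approximately, by further calls to that gate.

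## III. Universality in parameterized quantum circuits

As in [1], a circuit $U(x)$ represents the hypothesis function

$$h(x)=\langle0|U(x)|0\rangle .$$

The proof in [1] uses quantum signal processing to turn fixed coordinate rotations into tunable ones. Liu and Pira [6] made the cost of this conversion polylogarithmic in the inverse error, and a logarithmic bound is reported in [7]. These arguments use the known rotation axis, which gives $\sigma_xe^{i\theta\sigma_z}\sigma_x=e^{-i\theta\sigma_z}$. More generally, when the evolution can be reversed, density follows by the Lie-bracket and Stone–Weierstrass method of ensemble control [9, 10]. We claim no novelty for that case.

Reversal itself has been studied under several assumptions. With ancillas, an unknown qubit gate can be inverted exactly [11]. Without ancillas, concatenated decoupling refocuses gates near the identity [12, 13]. Sardharwalla, Cubitt, Harrow and Linden [13] refocus arbitrary gates by a randomized sequence with a small failure probability, and ask whether failure can be avoided. A recent preprint [14] describes the uniform limits of forward words on certain promise sets. We know of no earlier criterion that covers arbitrary encodings.

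## IV. Results

We keep the architecture of [1] and allow any encoding gates.

**Definition 2 (Fixed re-uploading with a general encoding).** An *encoding* is a list of continuous maps $V_1,\dots,V_r:X\to SU(2)$. Its circuits are

$$U(x)=\Big(\prod_{l=1}^{L}\prod_{k=1}^{r}\prod_{j=1}^{N}A_{l,k,j}\,V_k(x)\Big)A_0,\tag{1}$$

where $L,N\ge1$ and the trainable gates $A_{l,k,j},A_0\in SU(2)$ do not depend on $x$. The encoding is *universal* if the hypothesis functions of these circuits are. It is *faithful* if $V_k(x)=\pm V_k(x')$ for all $k$, with signs that may depend on $k$, implies $x=x'$.

**Theorem 1.** *An encoding of $[0,1]^m$ is universal if and only if it is faithful. In that case, the circuits with $N=1$ uniformly approximate every continuous map $[0,1]^m\to SU(2)$.*

The model of [1] is the case $V_k=e^{i\lambda x_k\sigma_z}$. Its trainable gates have two Euler angles, but the third commutes with the encoding and can be absorbed. For $\lambda>0$, this encoding is faithful exactly when $\lambda<\pi$. The value $\lambda=\pi$ printed in [1] forces $|h|$ to agree on opposite faces of the cube, so it must be reduced, for instance to the value $\pi/2$ used in [6].

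An example of a different kind is a spin in an unknown field, probed for two long times. Let $c$ be the center of $[0,1]^3$ and take

$$V_k(x)=e^{it_k(x-c)\cdot\sigma},\qquad t_1=2\pi,\quad t_2=2\sqrt2\,\pi .$$

If both gates agree up to sign at $x$ and $x'$, then $x-c$ and $x'-c$ are parallel and $t_k|x-x'|\in\pi\mathbb Z$ for both $k$. Hence $x=x'$, and the encoding is universal. Yet each gate covers $SU(2)$, so neither can be refocused on its own.

We outline the proof, which is given in Appendix B. A short echo sequence undoes the encoding for all arguments outside a certain zone. Outside that zone, the circuit can run any *program*, meaning a product of simple argument-dependent rotations. Inside the zone, each step leaves a residue of order one. Cancelling this residue with a second program creates a new residue, and so on.

Two lemmas end this regress. First, the residue of a step can be made a map $W$ that does not depend on which step is performed (Lemma 6). A run of $M$ steps then leaves a residue $\Phi(W)$ that is known in advance, where $\Phi$ is any forward word of length $M$. Second, $\Phi$ can be chosen so that $\Phi(W)$ has a program much shorter than $M$ (Lemma 7). The circuit therefore has room to run the inverse of its own residue. Using two disjoint zones, the cancellation covers the whole domain.

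These two lemmas and their combination are the new ingredients. The echo uses decoupling [12, 13] and a composite pulse of the kind studied in [15], iterated in the manner of [16]. The idea of a construction that has room for its own description is familiar from self-simulating tilings [17].

Theorem 1 determines how many encoding gates are needed.

**Corollary 1.** *A universal encoding of $[0,1]^m$ with $r$ gates exists if and only if $r\ge\lceil m/3\rceil$.*

For smooth encodings, the proof also controls the depth.

**Corollary 2.** *Suppose that a faithful encoding is $C^\infty$ on a neighborhood of $[0,1]^m$, and that $(V_1,\dots,V_r)$ has injective differential on the cube. Fix $\eta>0$. Every single-qubit circuit with $Q$ calls to the gates $e^{i\pi x_k\sigma_z/2}$ is uniformly approximated within $\varepsilon\le1$ by a circuit (1) with $O(Q^{1+\eta}\varepsilon^{-\eta})$ calls. The constant depends only on $\eta$ and the encoding.*

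Thus any polynomial approximation rate for the coordinate model carries over to all such encodings, with an arbitrarily small loss in the exponent.

The second main result treats every compact domain.

**Theorem 2.** *An encoding of a compact metric space $X$ is universal if and only if both of the following hold:*

1. *it is faithful;*
2. *the map $(V_1^N\cdots V_r^N)^L$ is null-homotopic for some $L,N\ge1$.*

*For such an $N$, the uniform limits of the circuits are exactly the continuous maps homotopic to one of them.*

The second condition cannot be dropped. Let $X$ be the sphere of unit quaternions, choose non-collinear points $c_1,c_2,c_3$ inside the unit ball, and put $V_k(x)=(x-c_k)/|x-c_k|$. For $x\ne x'$, the relation $V_k(x)=\pm V_k(x')$ places $c_k$ on the chord from $x$ to $x'$. It cannot hold for all three $k$, so the encoding is faithful. But each gate has degree one, so no circuit is null-homotopic.

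The same proof settles when deterministic refocusing is possible on a qubit.

**Corollary 3.** *Let $K=-K$ be a compact subset of $SU(2)$. Forward words can approximate the identity uniformly on $K$ if and only if $K\ne SU(2)$. In that case, length $O_K(\log^2(1/\varepsilon))$ suffices for error $\varepsilon\le1/2$.*

The corollaries are proved in Appendix C.

## V. Conclusions

Single-qubit universality does not depend on the form of the encoding. On the cube it is equivalent to faithfulness, and on general domains the lack of inverse gates adds only a homotopy condition. The construction is an existence proof, and its constants are large and depend on the encoding. We do not know whether the analogue of Theorem 1 holds for arbitrary multi-qubit gates. Our argument uses echoes with disjoint failure sets, which we construct only in $SU(2)$.

## References

[1] A. Pérez-Salinas, M. Yaghubi Rad, A. Barthe and V. Dunjko, *Universal approximation of continuous functions with minimal quantum circuits*, arXiv:2411.19152.

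[2] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre, Quantum **4**, 226 (2020).

[3] A. Pérez-Salinas, D. López-Núñez, A. García-Sáez, P. Forn-Díaz and J. I. Latorre, Phys. Rev. A **104**, 012405 (2021).

[4] M. Schuld, R. Sweke and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[5] Z. Yu et al., *Non-asymptotic approximation error bounds of parameterized quantum circuits*, arXiv:2310.07528.

[6] A. Y. Liu and L. Pira, *The cost of removing tunability in quantum data re-uploading*, arXiv:2606.25598.

[7] S. Senge, *LAIF: Autoresearch for the rest of us*, arXiv:2612.01141, Sec. 10.30.4.

[8] M. Gerstenhaber and O. S. Rothaus, Proc. Natl. Acad. Sci. USA **48**, 1531 (1962).

[9] J.-S. Li and N. Khaneja, IEEE Trans. Autom. Control **54**, 528 (2009).

[10] W. Zhang and J.-S. Li, *Ensemble control on Lie groups*, arXiv:2008.03243.

[11] S. Yoshida, A. Soeda and M. Murao, Phys. Rev. Lett. **131**, 120602 (2023).

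[12] K. Khodjasteh and D. A. Lidar, Phys. Rev. Lett. **95**, 180501 (2005).

[13] I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow and N. Linden, *Universal refocusing of systematic quantum noise*, arXiv:1602.07963.

[14] *The power of forward-only access to unknown quantum dynamics*, arXiv:2612.33389.

[15] G. T. Genov, D. Schraft, T. Halfmann and N. V. Vitanov, Phys. Rev. Lett. **113**, 043001 (2014).

[16] R. Tycko, A. Pines and J. Guckenheimer, J. Chem. Phys. **83**, 2775 (1985).

[17] B. Durand, A. Romashchenko and A. Shen, J. Comput. Syst. Sci. **78**, 731 (2012).

[18] M. Suzuki, J. Math. Phys. **32**, 400 (1991).

[19] D. Motlagh and N. Wiebe, PRX Quantum **5**, 020368 (2024).

---

# Appendix

## A. Relevant theorems

**Theorem 3 (Product formulas [18]).** *For integers $J,s\ge1$, there are a constant $C$ and a finite list of pairs $(c_l,j_l)\in[-1,1]\times\{1,\dots,J\}$ with the following property. For all anti-Hermitian matrices $\xi_1,\dots,\xi_J$ of norm at most $\tau$, and all positive integers $K\ge\tau$,*

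$$\Big\|e^{\xi_1+\dots+\xi_J}-\Big(\prod_le^{c_l\xi_{j_l}/K}\Big)^K\Big\|\le C\,\tau^{s+1}K^{-s}.$$

**Theorem 4 (Quantum signal processing [19]).** *Let $P$ be a trigonometric polynomial of degree at most $K$ with $|P|\le1$. There is a product $Y(\theta)$ of $2K$ gates $e^{i\theta\sigma_z/2}$ and constant $SU(2)$ gates such that $|Y_{00}(\theta)|=|P(\theta)|$ for all real $\theta$.*

## B. Proof of Theorems 1 and 2

Every map on a cube is null-homotopic, so Theorem 1 follows from Theorem 2 with $L=N=1$.

Both conditions of Theorem 2 are necessary. If the gates agree up to sign at $x\ne x'$, then $|h(x)|=|h(x')|$ for every circuit. A target with $f(x)=0$ and $f(x')=1$ then cannot be approximated. Next, a circuit with $\sup|h-1|<2$ misses $-I$, so it is null-homotopic. Deforming its trainable gates to $I$ gives the second condition.

The rest of this appendix proves sufficiency.

### 1. Echoes

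Write $Y=(a,b)$ for the element of $SU(2)$ with first column $(a,b)$, and put $\beta(Y)=|b|$. Let

$$z=b/a\in\mathbb C\cup\{\infty\},\qquad \Sigma(c)=\frac{(1,c)}{\sqrt{1+|c|^2}}\in SU(2)\quad(c\in\mathbb C).$$

If $a\ne0$, then $Y=\Sigma(z)\operatorname{diag}(u,\bar u)$ with $u=a/|a|$, and

$$\Sigma(c)^\dagger Y=\frac{u\,(1+\bar cz,\;z-c)}{\sqrt{(1+|c|^2)(1+|z|^2)}}.\tag{2}$$

Thus $\beta(\Sigma(c)^\dagger Y)$ is the chordal distance between $z$ and $c$ on the Riemann sphere.

We use two forward words. The first is the decoupling word $T(V)=\prod_{\mu=0}^3\sigma_\mu V\sigma_\mu$, where $\sigma_0=I$ [12, 13]. Let $V=I+\Delta\in SU(2)$ with $\|\Delta\|=\epsilon\le1/20$. Then $\sum_\mu\sigma_\mu\Delta\sigma_\mu=2(\operatorname{Tr}\Delta)I=-2\epsilon^2I$, so

$$\|T(V)-I\|\le8\epsilon^2+4\epsilon^3+\epsilon^4\le10\epsilon^2.$$

For the iterates of $T$, this gives

$$\|V-I\|\le\tfrac1{20}\quad\Longrightarrow\quad\|T^{\circ j}(V)-I\|\le2^{-2^j}.\tag{3}$$

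The second word is $R(V)=SVS^\dagger VSV$, where $S=\operatorname{diag}(\omega,\bar\omega)$ and $\omega=e^{i\pi/4}$. For $V=(a,b)$, direct multiplication gives $R(V)=(a',b')$ with

$$a'=\omega\,(a^3-|b|^2\bar a),\qquad b'=\bar\omega\,\big(2\operatorname{Re}(a^2)+i\big)\,b.\tag{4}$$

In particular, $\beta(V)\le\beta(R(V))\le\sqrt5\,\beta(V)$.

**Lemma 1.** *There is a constant $C$ such that, for all $\delta,\epsilon\in(0,1/2]$, some forward word $E$ of length at most $C\delta^{-C}\log^2(1/\epsilon)$ satisfies $\|E(V)-I\|\le\epsilon$ whenever $\beta(V)\ge\delta$.*

*Proof.* Two applications of $R$ multiply $|b|^2$ by

$$\big(1+4(\operatorname{Re}a^2)^2\big)\big(1+4(\operatorname{Re}a'^2)^2\big),$$

which is a continuous function of $a$. If $\operatorname{Re}a^2=0$, then $a^3=-|a|^2\bar a$. In that case $a'=-\omega\bar a$ and $|\operatorname{Re}a'^2|=|a|^2$. So the multiplier exceeds $1$ whenever $a\ne0$. By compactness, it is at least $1+c$ on $1/40\le|a|\le1$, for some $c>0$.

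Since $|b|$ never decreases, $O(\log(1/\delta))$ applications of $R$ take every $V$ with $\beta(V)\ge\delta$ to a matrix $V'$ with $|V'_{00}|\le1/40$. The identity $V'^2=(\operatorname{Tr}V')V'-I$ gives $\|-V'^2-I\|\le1/20$. Finally, apply $T^{\circ j}$ to $-V'^2$, with $j$ the least integer such that $2^j\ge\log_2(1/\epsilon)$. ∎

### 2. Programs and their cost

Fix $L,N$ such that $\Lambda=(V_1^N\cdots V_r^N)^L$ is null-homotopic. For $0\le j\le LrN$, let $P_j$ be the product of the $j$ rightmost calls in $\Lambda$. Inserting a trainable gate $A$ just after these calls gives $\Lambda P_j^\dagger AP_j$, which we call a *block*.

From now on, a *circuit* is a product of blocks and constant gates, and its *length* is the number of blocks. Every circuit of positive length has the form (1).

For $Y\in SU(2)$, define the rotation matrix $O(Y)$ by $Y\sigma_{\mu'}Y^\dagger=\sum_\mu O_{\mu\mu'}(Y)\sigma_\mu$. It determines $Y$ up to sign. Let $y=(y_1,\dots,y_p)$ list the entries of all the matrices $O(P_j^\dagger)$, and put $y_0=1$. Each $V_k$ equals some $P_jP_{j-1}^\dagger$, so faithfulness makes $y:X\to\mathbb R^p$ injective.

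We call a function on $X$ *smooth* if it has the form $\varphi\circ y$ with $\varphi\in C^\infty(\mathbb R^p)$. Smooth functions are uniformly dense among continuous ones, and smooth cutoffs separate disjoint compact subsets of $X$.

**Lemma 2.** *Every null-homotopic map $X\to SU(2)$ is a uniform limit of finite products $\prod_le^{\Xi_l}$ with smooth $\Xi_l:X\to\mathfrak{su}(2)$. The map $\Lambda$ equals such a product.*

*Proof.* Subdivide a homotopy starting at $I$, take logarithms of the successive ratios, and approximate them by smooth maps. This proves the first claim.

Now choose such a product $\Lambda_0$ with $\|\Lambda_0^\dagger\Lambda-I\|\le1/2$. The entries of $O(\Lambda)$ are among the $y_\nu$, so $O(\Lambda_0^\dagger\Lambda)$ is smooth. On the set $\|Y-I\|\le1/2$, the matrix $\log Y$ is a smooth function of $O(Y)$. Hence $\log(\Lambda_0^\dagger\Lambda)$ is smooth. ∎

In what follows, objects may depend on an integer $n\to\infty$ unless they are called fixed. All estimates are uniform in any additional parameters. We write $F\simeq G$, and call the error *negligible*, if $\sup\|F-G\|=O(n^{-s})$ for every $s$. This relation is preserved by products of $n^{O(1)}$ unitary factors.

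**Definition 3.** A *step* is a map $\exp(y_\nu\xi)$, where $0\le\nu\le p$ and $\xi\in\mathfrak{su}(2)$ is constant with $\|\xi\|\le1$. A *program* is a product of steps, and its length is the number of steps.

A map $F:X\to SU(2)$ has *cost* $\alpha$ if $F\simeq G$ for a program $G$ of length at most $n^{\alpha+o(1)}$.

A real function $g$ is a *signal of cost* $\alpha$ if $|g|\le n^{o(1)}$ and $e^{itg\sigma_z}$ has cost $\alpha$, uniformly for $|t|\le1$. Complex and matrix-valued signals are defined through their real components.

Programs are an auxiliary device, and unlike circuits they can be inverted. Inversion and conjugation by a constant preserve their length. Each constant gate is a program of length at most four, and each $y_\nu$ is a signal of cost $0$.

To establish cost $\alpha$, it suffices to reach error $O(n^{-s})$ with length $O(n^{\alpha+1/s})$ for each fixed $s$, and then let $s$ grow slowly with $n$. In the same way, Theorem 3 has the following consequence.

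> **(P)** If $J$ is fixed and $\|\xi_j\|\le\tau=n^{o(1)}$, then $e^{\xi_1+\dots+\xi_J}$ equals, up to negligible error, a product of $n^{o(1)}$ factors $e^{c\xi_j}$ with $|c|\le1$. The sequence of pairs $(c,j)$ depends only on $n$, $J$ and $\tau$.

Fix a smooth $H_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-0.1]$ and $1$ on $[0.1,\infty)$, and put $H=H_0^2$.

**Lemma 3.**

*(a) If $\Xi:X\to\mathfrak{su}(2)$ is a signal of cost $\alpha$, then the map $e^\Xi$ has cost $\alpha$.*

*(b) If a map $Y$ has cost $\alpha$, then the entries of $O(Y)$ are signals of cost $\alpha$.*

*(c) Fix $J$ and $\gamma\ge0$. Let $g_1,\dots,g_J$ be signals of cost $\alpha$, bounded by some $\varrho$ with $1\le\varrho\le n^{o(1)}$. Suppose that $|\partial^\kappa\varphi|\le n^{\gamma|\kappa|+o(1)}$ on $[-2\varrho,2\varrho]^J$ for each fixed multi-index $\kappa$. Then $\varphi(g_1,\dots,g_J)$ is a signal of cost $\alpha+(J+1)\gamma$. Also, a sum of $n^{o(1)}$ signals of cost $\alpha$ is a signal of cost $\alpha$.*

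*(d) If $g$ is a signal of cost $0$, then $e^{2\pi ing}$ and $H(ng)$ are signals of cost $1$.*

*Proof.* (a) Apply (P) to the three Pauli components of $\Xi$.

(b) Put $\xi=Y\,i\sigma_{\mu'}Y^\dagger$. Then $e^{t\xi}=Ye^{it\sigma_{\mu'}}Y^\dagger$ has cost $\alpha$, and

$$iO_{\mu\mu'}(Y)\,\sigma_\mu=\tfrac12(\xi+\sigma_\mu\xi\sigma_\mu).\tag{5}$$

Apply (P) to these two terms.

(c) Rotations about the $z$-axis commute, so adding signals amounts to concatenating programs. This proves the last assertion.

For the first, rescale so that $\varrho=1$, multiply $\varphi$ by a fixed cutoff, and extend it $2\pi$-periodically. By repeated integration by parts, truncating its Fourier series at degree $n^{\gamma+o(1)}$ leaves a negligible error. What remains is a sum of $n^{J\gamma+o(1)}$ terms $c\cos(k\cdot g+\phi)$ with $|c|\le n^{o(1)}$. The map $e^{i(k\cdot g+\phi)\sigma_z/2}$ has cost $\alpha+\gamma$, so by (b) each term is a signal of that cost. Adding the lengths gives the claim.

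(d) The map $e^{i\pi ng\sigma_z}$ has cost $1$, so (b) gives the first claim.

For the second, let $|g|\le\varrho$ with $1\le\varrho\le n^{o(1)}$. The truncation in (c), followed by a negligible rescaling, gives a trigonometric polynomial $P$ of degree $n^{1+o(1)}$ with $|P|\le1$ and $P(\theta)\simeq H_0(n\varrho\theta)$ on $[-1,1]$. Theorem 4 with $\theta=g/\varrho$ gives a map $Y$ of cost $1$ with $O_{zz}(Y)=2|Y_{00}|^2-1\simeq2H(ng)-1$. Apply (b). ∎

We will often use (c) with $\gamma=0$: a function with derivatives of size $n^{o(1)}$, applied to a fixed number of signals, does not increase the cost. In particular, each fixed product in Lemma 2 has cost $0$.

**Lemma 4.** *Every circuit $W$ of length $n^{o(1)}$ has cost $0$. Moreover, there is a path of maps $W_t:X\to SU(2)$, $0\le t\le1$, from $I$ to $W$, such that $\|\partial_tW_t\|\le n^{o(1)}$ and the entries of $W_t$ are signals of cost $0$.*

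*Proof.* Write $A=e^\xi$ with $\|\xi\|\le\pi$. Then $P_j^\dagger AP_j=\exp(P_j^\dagger\xi P_j)$, and the exponent is linear in $y$ with bounded coefficients. Together with Lemma 2, this writes $W$ as a product of $n^{o(1)}$ factors $e^{\Xi_l(y)}$. Here the $\Xi_l$ are $\mathfrak{su}(2)$-valued, and their derivatives of each fixed order are uniformly bounded on $[-2,2]^p$.

Put $W_t=\prod_le^{t\Xi_l(y)}$. By the Leibniz rule and unitarity, each fixed derivative of $W_t$ in $(t,y)$ is bounded by $n^{o(1)}$. Now apply Lemma 3(a) and (c). ∎

### 3. Steps with a common residue

Define four *zones* by

$$\{x\in X:\ \beta(\Sigma(c)^\dagger\Lambda(x))\le1/10\},\qquad c\in\{0,1,-1,i\}.$$

The four values of $c$ are at chordal distance at least $1/\sqrt2$ from one another. By (2), the zones are disjoint compact sets.

**Lemma 5.** *Let $Z$ be a zone and let $F$ have cost $0$. There is a circuit $\widetilde F$ of positive length $n^{o(1)}$ with $\widetilde F\simeq F$ outside $Z$.*

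*Proof.* Take $E$ from Lemma 1 with $\delta=1/10$ and $\epsilon=n^{-\log n}$. The circuit $E(\Sigma(c)^\dagger\Lambda)$ has length $O(\log^4n)$ and is $\simeq I$ outside $Z$. After conjugation by a constant, its rightmost factor is $\Lambda$. Replacing this factor by a block gives a circuit that is $\simeq P_j^\dagger AP_j$ outside $Z$.

By (5) with $Y=P_j^\dagger$, and by (P), every step is $\simeq$ a product of $n^{o(1)}$ such maps and constants. Substitute these circuits into a program for $F$. One additional echo ensures positive length. ∎

We say that $\widetilde F$ *simulates $F$ outside $Z$*. Its values inside $Z$ depend on $F$ in an uncontrolled way. The next lemma removes this dependence.

**Lemma 6.** *Let $Z,Z'$ be two of the four zones, and let $g_1,\dots,g_J$ be fixed smooth real functions that vanish on a neighborhood of $Z\cup Z'$. There is a circuit $W$ of positive length $n^{o(1)}$ such that:*

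1. *$W\simeq I$ outside $Z$;*
2. *for every $j$ and every $\xi\in\mathfrak{su}(2)$ with $\|\xi\|\le1$, some circuit of the same length is $\simeq We^{g_j\xi}$ on all of $X$.*

*Proof.* For $t\in[-1,1]^{3J}$, put $\Xi_t=\sum_{j,\mu}t_{j\mu}g_j\,i\sigma_\mu$. We construct a circuit $\simeq We^{\Xi_t}$ for every such $t$.

Fix $\varrho>\max_j\sup|g_j|$. For each $\mu\in\{1,2,3\}$, choose another Pauli index $\mu'\ne\mu$ and set

$$Y_{j\mu\pm}=\exp\!\big(\pm\tfrac i2\arccos(g_j/\varrho)\,\sigma_{\mu'}\big).$$

These maps have cost $0$ and satisfy $\sum_\pm Y_{j\mu\pm}\sigma_\mu Y_{j\mu\pm}^\dagger=2g_j\sigma_\mu/\varrho$. By (P), $e^{\Xi_t}$ is $\simeq$ a product of $n^{o(1)}$ factors

$$Y_{j\mu\pm}\,e^{ict_{j\mu}\sigma_\mu}\,Y_{j\mu\pm}^\dagger,\qquad|c|\le\varrho,$$

whose pattern does not depend on $t$. Replace each $Y_{j\mu\pm}$, and each of their inverses, by a circuit simulating it outside $Z'$. This gives circuits $C_t$ in which only the constant gates $e^{ict_{j\mu}\sigma_\mu}$ depend on $t$. Hence, for some $\Gamma=n^{o(1)}$,

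$$C_t\simeq e^{\Xi_t}\ \text{ outside }Z',\qquad\|C_t-C_0\|\le\Gamma\|t\|_\infty\ \text{ on }X.$$

By Lemmas 4 and 5, some circuit $C^-$ simulates $C_0^\dagger$ outside $Z$. Let $d$ be the least positive integer with $4^d\ge40\Gamma$ and $2^d\ge\log^2n$, so that $4^d=n^{o(1)}$. Put $G_t^{(0)}=C^-C_{t/4^d}$. For large $n$, this circuit behaves as follows.

- On $Z$, it is $\simeq C^-$, which does not depend on $t$.
- On $Z'$, it is within $1/20$ of $I$.
- Elsewhere, it is $\simeq e^{\Xi_t/4^d}$.

It remains to remove the error on $Z'$. Fix a smooth $\chi$ that equals $1$ on $Z'$ and vanishes wherever some $g_j$ is nonzero. Put $Q_0=I$, and $Q_\mu=e^{i\pi\chi\sigma_\mu/2}$ for $\mu=1,2,3$. With tildes denoting simulation outside $Z$, define

$$G_t^{(l+1)}=\prod_{\mu=0}^3\widetilde{Q_\mu}\;G_t^{(l)}\;\widetilde{Q_\mu^\dagger}.$$

The circuit $G_t^{(d)}$ has length $n^{o(1)}$, independent of $t$.

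- On $Z$, we have $G_t^{(d)}\simeq G_0^{(d)}$, because the simulating circuits do not depend on $t$.
- On $Z'$, we have $G_t^{(d)}\simeq T^{\circ d}(G_t^{(0)})\simeq I$, by (3).
- At any other point, either all $Q_\mu=I$ or $\Xi_t=0$. In both cases $G_t^{(d)}\simeq e^{\Xi_t}$.

Since $\Xi_t=0$ on $Z\cup Z'$, the circuit $W=G_0^{(d)}$ satisfies $G_t^{(d)}\simeq We^{\Xi_t}$ everywhere, and $W\simeq I$ outside $Z$. ∎

### 4. A long word with a short program

**Lemma 7.** *There is a forward word $\Phi$ of length $M$, with $n^2\le M\le n^{O(1)}$, such that the following holds. For every circuit $W$ of length $n^{o(1)}$, the map $\Phi(W)$ is $\simeq$ a program of length at most $Mn^{-1/3+o(1)}$.*

*Proof.* The word will be a product of $n^2$ echoes with disjoint failure sets. At most one of them matters at each point, and a program can exploit this.

*The word.* Let $D=3^d$ be the largest power of $3$ not exceeding $n^{1/3}$. Let $E$ be the word of Lemma 1 for $\delta=1/(80n)$ and $\epsilon=n^{-\log n}$. Its length $\ell$ is at most $n^{O(1)}$. For $j\in\{1,\dots,n\}^2$, put $z_j=(j_1+ij_2)/n$ and $B_j=\Sigma(z_j)^\dagger$. Define

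$$\Phi(Y)=\prod_jE\big(R^{\circ d}(B_jY)\big),\qquad\Phi'(Y)=\prod_jE(B_jY).$$

These words have lengths $M=n^2D\ell$ and $n^2\ell$, respectively.

Let $z$ and $u$ be the coordinates of $Y$ used in (2). Since $|z_j|^2\le2$, equation (2) gives $\beta(B_jY)\ge|z-z_j|/(3+\sqrt3\,|z-z_j|)$. Therefore

$$|z-z_j|\ge0.1/n\quad\Longrightarrow\quad\beta(B_jY)\ge\frac1{40n}=2\delta,\tag{6}$$

including at $z=\infty$. Because $R$ does not decrease $\beta$, the $j$-th factors of $\Phi$ and $\Phi'$ are both $\simeq I$ under this condition.

*Two auxiliary maps.* On each of the disjoint discs $|z-z_j|\le0.4/n$, put $\zeta=n(z-z_j)$. A *bump* is a function equal to $\varphi(\zeta)$ on every disc and to zero elsewhere, where $\varphi$ is fixed, smooth and supported in $|\zeta|\le0.4$. Choose bumps $\rho,\rho'$ with values in $[0,1]$ such that

$$\rho=1\text{ for }|\zeta|\le0.1,\qquad\rho=0\text{ for }|\zeta|\ge0.2,\qquad\rho'=1\text{ for }|\zeta|\le0.3.$$

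Set $q'(Y)=\Sigma(\rho'z_j)^\dagger Y$ on the $j$-th disc, and $q'(Y)=Y$ elsewhere. Thus $q'=B_jY$ where $|\zeta|\le0.3$. Write $(a_l,b_l)=R^{\circ l}(q')$ and

$$\Theta=\sum_{l=0}^{d-1}\Big(\frac\pi4-\arctan\big(2\operatorname{Re}a_l^2\big)\Big)=O(\log n).$$

By (4), $b_d=\lambda e^{i\Theta}b_0$ with $1\le\lambda\le D$. Define $v\in\mathbb C^2$ and $q$ by

$$v=(1-\rho)\big(a_0,\;e^{i\rho\Theta}(1+n\rho)b_0\big)+\rho\big(a_d,\;e^{i(\rho-1)\Theta}b_d\big),\qquad q=\frac v{|v|}.\tag{7}$$

Then $q=q'$ where $\rho=0$, and $q=R^{\circ d}(B_jY)$ where $\rho=1$.

We check that $q$ is well defined. The second component of $v$ is

$$b_0\,e^{i\rho\Theta}\big[(1-\rho)(1+n\rho)+\rho\lambda\big],$$

so its modulus is at least $|b_0|\big(1+n\rho(1-\rho)\big)$. On the support of $\rho$, equation (2) gives $|b_0|\le0.2/n$. Hence $|v|\le2$ there, and $|a_0|,|a_d|=1-o(1)$.

If $\rho\le1/4$ or $\rho\ge3/4$, the first component of $v$ has modulus at least $1/2-o(1)$. Otherwise $|\zeta|\ge0.1$, and by (6) the second component has modulus at least $3/640$. So, for large $n$, we have everywhere

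$$\tfrac1{250}\le|v|\le2,\qquad\beta(q)\ge\tfrac12\beta(q').\tag{8}$$

Both $q$ and $q'$ are smooth maps $SU(2)\to SU(2)$ with Lipschitz constant $O(n\log n)$. Indeed, bumps are $O(n)$-Lipschitz. Where $|\zeta|\le0.3$, the functions $a_l,b_l$ are $3^l$-Lipschitz, $\Theta$ is $O(D)$-Lipschitz, and $nb_0$ is bounded and $n$-Lipschitz. The bound follows from (7) and (8).

*Comparison.* Uniformly on $SU(2)$,

$$\Phi(Y)\simeq E\big(q(Y)\big)\,E\big(q'(Y)\big)^\dagger\,\Phi'(Y).\tag{9}$$

If $|z-z_j|\le0.1/n$ for some $j$, then (6) applies to all other indices. In this case $\Phi\simeq E(q)$ and $\Phi'\simeq E(q')$, which gives (9).

Otherwise, $\Phi\simeq\Phi'\simeq I$. If $\rho=0$, then $q=q'$. If $\rho>0$, then $\beta(q')\ge2\delta$ and $\beta(q)\ge\delta$ by (6) and (8), so $E(q)\simeq E(q')\simeq I$. This proves (9).

*The entries of $q$ and $q'$.* Suppose that the entries of $Y:X\to SU(2)$ are signals of cost $0$. We show that the entries of $q(Y)$ and $q'(Y)$ are signals of cost $1$.

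Take fixed smooth functions $\hat z,\hat u,\chi_0$ of the entries of $Y$ such that $\hat z=z$ and $\hat u=u$ for $|z|\le3$, while $\chi_0=1$ for $|z|\le2$ and $\chi_0=0$ for $|z|\ge3$. Let $\varphi_{\rm per}$ be the periodization of $\varphi$ over $\mathbb Z+i\mathbb Z$. The bump with profile $\varphi$ equals

$$\chi_0\;\varphi_{\rm per}(n\hat z)\prod_{w=\operatorname{Re}\hat z,\ \operatorname{Im}\hat z}H\big(nw-\tfrac12\big)\,H\big(n+\tfrac12-nw\big).$$

The periodic factor is a fixed smooth function of the two signals $e^{2\pi inw}$. By Lemma 3(c) and (d), every bump is a signal of cost $1$. In particular, so are $\rho$, $\rho'$ and $\hat\zeta=\rho'\zeta$. Since $\rho'z_j=\rho'\hat z-\hat\zeta/n$, the entries $a_0,b_0$ of $q'$ are signals of cost $1$.

The remaining quantities in (7) matter only on the support of $\rho$. It is therefore enough to find signals of cost $1$ that agree with them there. By (2), one such signal for $nb_0$ is

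$$\frac{\hat u\,\hat\zeta}{\sqrt{(1+|\hat z-\hat\zeta/n|^2)(1+|\hat z|^2)}}.$$

For $a_l$ and $b_l$, define $\eta\in\mathbb R^3$ by

$$i\eta\cdot\sigma=\log\big(\Sigma(\hat z-\hat\zeta/n)^\dagger\,\Sigma(\hat z)\big).$$

Then $n\eta$ is a smooth function of $(\hat z,\hat\zeta)$, and it and its derivatives are bounded uniformly in $n$. So $D\eta=O(n^{-2/3})$ is a signal of cost $1$. On the support of $\rho$, we have $q'=e^{i\eta\cdot\sigma}\operatorname{diag}(u,\bar u)$. For $l\le d$, expand

$$R^{\circ l}\big(e^{i\eta\cdot\sigma}\operatorname{diag}(u,\bar u)\big)=\sum_{\kappa\in\mathbb N^3}(D\eta)^\kappa\,c_{l,\kappa}(u).\tag{10}$$

The word $R^{\circ l}$ has length at most $D$. Hence $c_{l,\kappa}$ is a matrix trigonometric polynomial of degree at most $D$ in $\arg u$. Also, $\|c_{l,\kappa}\|\le1/\kappa!$, because the series is majorized coefficientwise by $e^{D(\eta_1+\eta_2+\eta_3)}$.

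Multiply (10) by a fixed smooth cutoff in $|Y_{00}|$ that vanishes near $0$ and equals $1$ on the discs. By Bernstein's inequality, each coefficient becomes a function of the two real signals $\operatorname{Re}Y_{00}$ and $\operatorname{Im}Y_{00}$ whose derivatives of order $s$ are $O(D^s)$. Lemma 3(c), with $\alpha=0$, $J=2$ and $\gamma=1/3$, shows that it is a signal of cost $1$.

Truncating (10) at any fixed order $s$ therefore gives a signal of cost $1$, with error $O(n^{-2s/3})$. This provides the required signals for all $a_l$ and $b_l$. Lemma 3(c) then provides one for $\Theta$. A further application of Lemma 3(c) to (7), using (8), shows that the entries of $q(Y)$ are signals of cost $1$.

*The program.* Take the path $W_t$ from Lemma 4. By the Lipschitz bound on $q$, we can divide $[0,1]$ into $n^{1+o(1)}$ intervals $[t,t']$ such that $\|q(W_t)-q(W_{t'})\|\le1$ on $X$.

The logarithm of $q(W_t)^\dagger q(W_{t'})$ is a fixed smooth function of the entries of these two matrices, so it is a signal of cost $1$. By Lemma 3(a), each ratio has cost $1$. Multiplying the ratios, starting from the constant $q(I)$, shows that the map $q(W)$ has cost $2$. The same argument applies to $q'(W)$.

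Thus $E(q(W))$ and $E(q'(W))^\dagger$ are $\simeq$ programs of length $\ell n^{2+o(1)}$. So is $\Phi'(W)$, because $W$ has cost $0$. By (9), $\Phi(W)$ is $\simeq$ a program of length $\ell n^{2+o(1)}=Mn^{-1/3+o(1)}$. ∎

### 5. Cancelling the residue

**Lemma 8.** *For every map $F$ of cost $0$, there is a circuit $U$ of positive length $n^{O(1)}$ with $U\simeq F$ on all of $X$.*

*Proof.* Call the four zones $Z_1,Z_1',Z_2,Z_2'$. Fix a smooth $\psi$ that equals $0$ on $Z_1\cup Z_1'$ and $1$ on $Z_2\cup Z_2'$. Put

$$\chi_1=H(\psi-\tfrac14),\qquad\chi_2=H(\tfrac34-\psi).$$

Then $\chi_k$ vanishes near $Z_k\cup Z_k'$, and at every point $\chi_1=1$ or $\chi_2=1$.

Apply Lemma 6 twice. The zones $Z_1,Z_1'$ and the functions $\chi_1y_\nu$ give a circuit $W_1$. The zones $Z_2,Z_2'$ and the functions $\chi_2y_\nu$ and $\chi_1\chi_2y_\nu$ give a circuit $W_2$. Both circuits are now determined.

By Lemma 7, for large $n$ there is a program

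$$G=\prod_le^{y_{\nu_l}\xi_l}\simeq\Phi(W_1)^\dagger\,F\,\Phi(W_2)^\dagger$$

of length at most $M/2$. Write $G[\chi]=\prod_le^{\chi y_{\nu_l}\xi_l}$, and set

$$G_1=G[\chi_1],\qquad G_2=G[\chi_1\chi_2]^\dagger\,G[\chi_2].$$

Checking the cases $\chi_1=1$ and $\chi_2=1$ shows that $G_1G_2=G$. After padding with identities, each $G_k$ is a product of $M$ factors $e^{g\xi}$ of the kind allowed for $W_k$ in Lemma 6. This class of factors is invariant under conjugation by constants.

Write $G_1=\prod_{l=1}^Me^{\Xi_l}$ and $\Phi(Y)=\Phi(I)\prod_{l=1}^MC_l^\dagger YC_l$, with constant gates $C_l$. Replace the $l$-th occurrence of $Y$ by the circuit from Lemma 6 that is $\simeq W_1C_le^{\Xi_l}C_l^\dagger$. This gives a circuit

$$U_1\simeq\Phi(I)\prod_{l=1}^M\big(C_l^\dagger W_1C_l\big)\,e^{\Xi_l}.$$

On $Z_1$, all the $\Xi_l$ vanish. Outside $Z_1$, we have $W_1\simeq I$. In both cases, $U_1\simeq\Phi(W_1)G_1$.

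The same argument, with the constant $\Phi(I)$ collected on the right, gives a circuit $U_2\simeq G_2\Phi(W_2)$. Therefore

$$U_1U_2\simeq\Phi(W_1)\,G\,\Phi(W_2)\simeq F.$$

This circuit has positive length, at most $Mn^{o(1)}$. ∎

We can now finish the proof of Theorem 2. By Lemmas 2 and 8, circuits approximate every null-homotopic map uniformly.

Given a continuous $f$ with $|f|\le1$, take the map $F=\big(f,\sqrt{1-|f|^2}\big)$. Replacing $f$ by $1-t+tf$ gives a homotopy from $I$ to $F$. If $\|U-F\|\le\varepsilon$, then $|h-f|\le\varepsilon$. This proves universality.

Finally, if $F$ is homotopic to a circuit $U_0$ of the form (1) with the same $N$, approximate the null-homotopic map $U_0^\dagger F$ and multiply by $U_0$. Conversely, a map at uniform distance less than $2$ from a circuit is homotopic to it. ∎

## C. Proof of the corollaries

**Corollary 1.** A faithful encoding injects $[0,1]^m$ continuously into the $3r$-dimensional manifold $SO(3)^r$. Invariance of domain gives $m\le3r$.

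Conversely, if $m\le3r$, pad $x$ with zeros and take

$$V_k(x)=\exp\!\big(\tfrac i2(x_{3k-2}\sigma_x+x_{3k-1}\sigma_y+x_{3k}\sigma_z)\big).$$

Each exponent has norm at most $\sqrt3/2<\pi/2$, so it is determined by $\pm V_k(x)$. The encoding is faithful, and Theorem 1 applies. ∎

**Corollary 2.** Under the stated assumptions, $y$ is an injective immersion on the compact cube, so it embeds a neighborhood of the cube. Each coordinate $x_k$ is therefore a smooth function of $y$, and $e^{i\pi x_k\sigma_z/2}$ has cost $0$.

Lemma 8 approximates this gate with $n^{O(1)}$ calls and error $O(n^{-s})$ for every $s$. Hence $O(\epsilon^{-\eta})$ calls suffice for error $\epsilon$. Replace each of the $Q$ calls by such a circuit, with $\epsilon=\varepsilon/Q$. ∎

**Corollary 3.** Forward words are onto, so approximation is impossible for $K=SU(2)$.

Otherwise, let $X=K/\{\pm I\}$, a proper compact subset of $SO(3)$. Take $\Lambda=V^2$, $P_1=\pm V$ and $P_2=\Lambda$. The blocks and the injective map $y$ are well defined on $X$. Apart from the null-homotopy of $\Lambda$, this is all that Lemmas 2–8 use.

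The complement of a point in $SO(3)\cong\mathbb{RP}^3$ deformation retracts onto $\mathbb{RP}^2$. Every map from a two-dimensional complex to $S^3$ is null-homotopic, so $\Lambda$ is null-homotopic on $X$.

Lemma 8 with $F=I$ now gives one forward word $w$ with $\|w(V)-I\|\le1/20$ on $K$. By (3), the word $T^{\circ j}\circ w$ has error at most $2^{-2^j}$, and its length is $4^j$ times that of $w$. Taking the least $j$ with $2^j\ge\log_2(1/\varepsilon)$ gives the stated bound. ∎
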